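# Reluctant SWAP: Asymptotically Optimal Pairwise Descent for Quadratic Transport Between Regular Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise-exchange solvers for optimal transport keep a valid permutation, never increase the cost, and use linear memory. Outside dimension one, however, they are in general only known to reach a local optimum. We show that a change of the acceptance rule makes pairwise descent asymptotically optimal: accept an improving exchange only when its improvement is *smaller* than a threshold $\delta$. We work with the quadratic cost in fixed dimension $d\ge2$, a uniformly random initial permutation, and uniformly random candidate pairs. The source density is Lipschitz and bounded below on a bounded connected $C^2$ domain, and the target density is bounded and compactly supported. For $N$ samples, the additive optimality gap tends to zero when $\delta\to0$ slowly. If the source domain is convex, $N\varepsilon^{-O(d)}$ pair tests give a gap of at most $\varepsilon$ once $N\ge\varepsilon^{-O(d^2)}$. The proof shows that the iterates follow the entropic regularization path, by means of a spectral gap for cost-neutral exchanges. We also construct densities satisfying the same assumptions, on a nonconvex domain, for which accepting every improving exchange leaves a fixed positive gap forever.

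## 1 Introduction

Many applications of optimal transport (OT) require a one-to-one correspondence between two large point clouds
$$X=\{x_i\}_{i=1}^N,\qquad Y=\{y_j\}_{j=1}^N,\qquad x_i,y_j\in\mathbb R^d .$$
For a permutation $\sigma\in S_N$, define the mean quadratic cost and the additive gap
$$\mathcal C(\sigma)=\frac1{2N}\sum_{i=1}^N|x_i-y_{\sigma(i)}|^2,\qquad \operatorname{Gap}(\sigma)=\mathcal C(\sigma)-\min_{S_N}\mathcal C .$$
Exchanging the targets of $x_i$ and $x_j$ changes $N\mathcal C$ by
$$\Delta_{ij}=\langle x_i-x_j,\;y_{\sigma(i)}-y_{\sigma(j)}\rangle .$$

The SWAP solver of Jiang, Liu, Qiu and Yu [1], like earlier swapping methods [2], [3], tests candidate pairs and exchanges them whenever $\Delta_{ij}<0$. We call this the *standard rule*. SWAP scales to very large instances and often comes close to the optimum. Its theory guarantees convergence to the set $\Omega_2$ of pairwise stable permutations under a nonparallel condition. Global optimality is obtained only under special conditions on the cost matrix or on the final permutation.

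Pairwise stability alone cannot give more. If a planar cloud is matched to its image under a rotation by at most $90^\circ$, the matching is pairwise stable, even when the two clouds coincide. The usual remedies are longer cycles, which were found too expensive in [1], and cost-increasing moves, which give up monotone descent. This leaves the question of whether improving pairwise exchanges *alone* can solve the transport problem.

We show that they can, for large samples from regular densities, provided the large improvements are refused. Our contributions are the following.

- **Global convergence.** With a random start and uniform proposals, the rule $-\delta<\Delta_{ij}<0$ is asymptotically optimal under assumptions (A1)–(A2) below. On convex source domains it needs $N\varepsilon^{-O(d)}$ tests for large $N$ (Theorem 2 and Corollary 1). An exponent proportional to $d$ is necessary for uniform proposals (Proposition 2).
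- **The trajectory.** Under the same assumptions, the iterates pass close to the entropic OT plans over a growing range of regularization parameters. The main tool is a spectral gap for near-neutral exchanges, with a polynomial bound on convex domains (Theorem 1).
- **Separation.** With the same start and proposals, the standard rule fails on an instance satisfying (A1)–(A2), however long it runs (Theorem 3).

These results concern the power of pairwise descent. They are not a new complexity bound for OT, since in fixed dimension an additive approximation can also be obtained by binning. We do not analyze the sliced proposals of [1], and we have not optimized the exponents.

Section 2 discusses earlier work, Section 3 describes the algorithm, and Section 4 presents the theory. Section 5 concludes. The longer proofs are in Appendix A.

## 2 Related Work

**Pairwise-Exchange Solvers.** Puccetti [2] proposed a swapping algorithm for the quadratic problem. Bernton et al. [4] used it as a surrogate for the Wasserstein distance and noted that it has no optimality guarantee. Sadr and Gorji [3] interpreted random exchanges as collisions in a Boltzmann-type particle system. They prove quantitative convergence to the optimum in dimension one, and propose Metropolis annealing to escape local minima. To our knowledge, no published result gives asymptotic optimality of pairwise descent for general densities in dimension $d\ge2$.

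**Reluctant Dynamics.** The idea of preferring small improvements comes from spin glasses. Parisi [5] and Bussolari et al. [6] observed that it outperforms greedy descent in the Sherrington–Kirkpatrick model. Erba et al. [7] gave numerical evidence that it approaches the ground state energy there, and also studied a synchronous rule with an acceptance window; see also [8]. We take the name and the principle from this literature, where the advantage is supported by experiments and nonrigorous analysis.

**Kinetic and Entropic Methods.** Our strategy is modeled on weakly inelastic granular gases, which equilibrate much faster than they cool. Mischler and Mouhot [9] exploit this through the entropy relative to the Maxwellian of equal energy. Here entropic plans replace Maxwellians, both marginals are conserved, and the argument is carried out for the finite particle system. Conforti, Lacker and Pal [10] constructed a diffusion on couplings that converges to an entropic plan. Their exponential rate requires sufficiently large regularization, except for Gaussian marginals.

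**Table 1.** Guarantees for descent by pairwise exchanges.

| Method | Proposals | Acceptance | Global guarantee |
|---|---|---|---|
| Collisions [3] | uniform | $\Delta<0$ | exact for $d=1$ |
| SWAP [1] | sliced | $\Delta<0$ | exact under a Monge or circulation condition |
| Reluctant SWAP | uniform | $-\delta<\Delta<0$ | asymptotic for $d\ge2$, under (A1)–(A2) |

## 3 Reluctant SWAP: Near-Neutral Permutation Refinement

Throughout, $d\ge2$. We normalize the probability measures $\mu,\nu$ and the point clouds to lie in the unit ball, and we assume:

- **(A1)** $\mu$ is carried by a connected open set $\mathcal X$ with $C^2$ boundary, on which its density is Lipschitz and bounded away from zero.
- **(A2)** $\nu$ has a bounded density. Its support $\mathcal Y$ need not be connected.

Positive constants $C,c$ depend only on $d,\mu,\nu$ and may change from line to line. Balls are written $\mathbb B(x,r)$, and $H(\cdot\,|\,\cdot)$ is relative entropy.

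### 3.1 Basic idea of Reluctant SWAP

> **Algorithm 1: Reluctant SWAP**
>
> **Input:** clouds $X,Y$, threshold $\delta>0$, budget $T$.
>
> **Step 1: Initialization.** Draw $\sigma_0$ uniformly from $S_N$.
>
> Repeat Steps 2 and 3 for $t=0,\dots,T-1$.
>
> **Step 2: Proposal.** Draw $i,j$ independently and uniformly from $\{1,\dots,N\}$.
>
> **Step 3: Reluctant test.** If $-\delta<\Delta_{ij}<0$, obtain $\sigma_{t+1}$ by exchanging $\sigma_t(i)$ and $\sigma_t(j)$. Otherwise set $\sigma_{t+1}=\sigma_t$.
>
> **Return** $\sigma_T$.

For matched pairs $z=(x,y)$, $z'=(x',y')$ and a function $h$, write
$$\Delta(z,z')=\langle x-x',y-y'\rangle,\qquad \square h(z,z')=h(x,y')+h(x',y)-h(x,y)-h(x',y').$$
When $d\ge2$, an exchange can move points far while leaving the cost unchanged, because $x-x'$ can be orthogonal to $y-y'$. Such neutral exchanges conserve the average of every function in
$$\mathcal I=\{a(x)+b(y)+\lambda\langle x,y\rangle:\ a\in L^2(\mu),\ b\in L^2(\nu),\ \lambda\in\mathbb R\}.$$
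They should therefore drive the matching toward the coupling of maximal entropy with the current cost. Algorithm 1 lowers the cost so slowly that this equilibrium is maintained.

### 3.2 Entropic plans

For each $\beta\in\mathbb R$ there is a unique coupling $\pi_\beta$ of $\mu,\nu$ whose density with respect to $\mu\otimes\nu$ has the form
$$f_\beta(x,y)=\exp\big(\beta\langle x,y\rangle-\phi(x)-\psi(y)\big).$$
The potentials can be chosen so that $\int f_\beta(x,y)\,\nu(dy)=\int f_\beta(x,y)\,\mu(dx)=1$ everywhere [11]. For $\beta>0$ this is the entropic OT plan with regularization $1/\beta$, and $\pi_0=\mu\otimes\nu$. Put
$$\operatorname{Cor}(\pi)=\int\langle x,y\rangle\,d\pi,\qquad e(\beta)=\operatorname{Cor}(\pi_\beta).$$
Since the marginals are fixed, every coupling $\pi$ satisfies
$$\int\log\frac{f_\beta}{f_{\beta'}}\,d\pi=H(\pi_\beta|\pi_{\beta'})+(\beta-\beta')\big(\operatorname{Cor}(\pi)-e(\beta)\big).\tag{1}$$
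We record some standard facts.

**Proposition 1.** *Let $B\ge2$ and $|\beta|\le B$.*

1. *The function $f_\beta(\cdot,y)$ is smooth and log-concave. On $\mathcal X\times\mathcal Y$ we have $|\nabla_x\log f_\beta|\le2B$, $|\log f_\beta|\le4B$ and $f_\beta\le CB^d$.*
2. *The function $e$ is continuous and strictly increasing, and*
$$H(\pi_\beta|\pi_{\beta'})+H(\pi_{\beta'}|\pi_\beta)=(\beta-\beta')(e(\beta)-e(\beta')).\tag{2}$$
3. *Every coupling satisfies $\operatorname{Cor}(\pi)\le e(B)+C(\log B)/B$.*

*Proof.* The function $\phi(x)=\log\int e^{\beta\langle x,y\rangle-\psi(y)}\nu(dy)$ is smooth, convex and $B$-Lipschitz. The bounds on $f_\beta$ follow from $\int f_\beta\,d\mu=1$ and $\mu(\mathbb B(x,1/B))\ge cB^{-d}$.

Taking $\pi=\pi_{\beta'}$ in (1) gives (2). By Pinsker's inequality, the left side of (2) is at least $(e(\beta)-e(\beta'))^2$, so $e$ is Lipschitz. The left side is positive for $\beta\ne\beta'$, because $\square\log f_\beta=-\beta\Delta$ shows that the plans differ.

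Finally, (1) for the pair $(B,0)$ gives $B(\operatorname{Cor}(\pi)-e(B))\le\log(CB^d)$. ∎

### 3.3 Computational and memory complexity

A test costs $O(d)$ operations, and the algorithm uses $O(Nd)$ memory. Every iterate is a permutation, and every accepted move strictly decreases the cost. The following bound limits what any acceptance rule can achieve.

**Proposition 2.** *Let $X,Y$ be independent i.i.d. samples from the uniform law on the unit ball. With Steps 1 and 2 of Algorithm 1 and any acceptance rule, for every integer $L\ge1$,*
$$\liminf_{N\to\infty}\mathbb E\operatorname{Gap}(\sigma_{LN})\ge\tfrac14(4L+2)^{-2/d}.$$

*Proof.* Condition on the clouds. A given target is assigned to $x_i$ initially with probability $1/N$, and is offered to $x_i$ in a given step with probability at most $2/N^2$. Averaging over the clouds, $x_i$ ever holds a target within distance $\rho$ with probability at most $(2L+1)\rho^d$. Take $\rho^d=1/(4L+2)$ and use $\mathbb E\min\mathcal C\to0$. ∎

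## 4 Equilibration, Convergence, and Optimality

### 4.1 Equilibration under near-neutral exchanges

Let $\|\cdot\|$ be the norm of $L^2(\pi_\beta)$, and define
$$\Pi=\pi_\beta\otimes\pi_\beta,\qquad k=\delta^{-1}\mathbf 1\{-\delta<\Delta<0\},\qquad \mathcal E(h)=\int k\,(\square h)^2\,d\Pi .$$
For $B\ge2$, put
$$\Lambda=\begin{cases}B^d&\text{if }\mathcal X\text{ is convex},\\ e^B&\text{otherwise}.\end{cases}$$
We write $s\lesssim t$ if $s\le C\Lambda^At$ for an absolute constant $A$. In both cases $B^d\lesssim1$.

**Theorem 1 (Spectral gap).** *Assume (A1)–(A2). Let $|\beta|\le B$ and $0<\delta\le cB^{-20}$. For every $h\in L^2(\pi_\beta)$ there is $\chi=a+b+\lambda\langle x,y\rangle\in\mathcal I$ such that*
$$\|h-\chi\|^2\lesssim\mathcal E(h),\qquad \|a\|+\|b\|+|\lambda|\lesssim\|h\| .$$

The estimate is uniform as $\delta\to0$. Near one source point, it comes from the stability of a functional equation associated with three targets. The local approximations are then joined using the Poincaré lemma. Details are in Appendix A.1.

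### 4.2 Convergence to the global optimum

Let $\mu_N,\nu_N$ be the empirical measures of the clouds, and let $\hat\pi_\sigma$ be the empirical measure of the pairs $(x_i,y_{\sigma(i)})$.

**Theorem 2 (Global convergence).** *There is an absolute constant $\gamma>0$ with the following property. Assume (A1)–(A2), let $0<\delta\le\delta_0(d,\mu,\nu)$, and let $X,Y$ be any clouds in the unit ball with*
$$N\ge\delta^{-23d},\qquad W_1(\mu_N,\mu)+W_1(\nu_N,\nu)\le\delta^6 .$$
*Run Algorithm 1 with $T=\lceil N\delta^{-3}\rceil$. With probability at least $1-\delta$,*
$$\operatorname{Gap}(\sigma_T)\le\begin{cases}C\,\delta^{\gamma/d}\log(1/\delta)&\text{if }\mathcal X\text{ is convex},\\[4pt] C\,\dfrac{\log\log(1/\delta)}{\log(1/\delta)}&\text{otherwise}.\end{cases}$$
*Define $B$ by $\Lambda=\delta^{-\gamma}$. On the same event, for every $\beta\in[0,B]$ there is $t\le T$ with*
$$W_1(\hat\pi_{\sigma_t},\pi_\beta)\le C\delta^{3/4}.$$

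The proof keeps the entropy of a smoothed iterate, relative to the entropic plan of equal cost, below $2\delta^{3/2}$. At this level Theorem 1 gives a dissipation of order $\delta^{3/2}$. The irreversibility of the rule contributes only $\delta^{7/4}$. Both estimates hold up to powers of $\Lambda$. Details are in Appendices A.2 and A.3.

**Corollary 1.** *Assume (A1)–(A2), and let $X$ and $Y$ each be an i.i.d. sample, from $\mu$ and $\nu$ respectively. If $\delta\to0$ with $\delta\ge N^{-1/(23d)}$, then $\operatorname{Gap}(\sigma_T)\to0$ in probability. If $\mathcal X$ is convex, $\varepsilon$ is small and $N\ge\varepsilon^{-O(d^2)}$, then $N\varepsilon^{-O(d)}$ tests give a gap of at most $\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* For compactly supported laws in dimension $d\ge2$, we have $\mathbb EW_1(\mu_N,\mu)\le CN^{-1/d}\log(1+N)$ [12]. By Markov's inequality, the hypothesis of Theorem 2 fails with probability at most $\delta$. For the last claim take $\delta=\varepsilon^{2d/\gamma}$. ∎

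**Remark 1.** The two clouds may depend on each other, as in a planted Brenier-map model. Also, any subsequent descent preserves the bound on the gap. In particular, under the nonparallel condition of [1], SWAP warm-started from $\sigma_T$ ends at a permutation in $\Omega_2$ satisfying the same bound.

Corners and unbounded supports, as for cubes and Gaussians, can be handled by freezing a small fraction of the pairs.

**Corollary 2.** *Drop the unit-ball normalization. Suppose that $\mu,\nu$ have finite second moments, that $\nu$ has a bounded density, and that $\mu$ has a positive, locally Lipschitz density on a connected open set of full $\mu$-measure. For every $\varepsilon>0$ there are bounded sets $\mathcal X',\mathcal Y'$ and $\delta>0$ with the following property. For i.i.d. samples, Algorithm 1 restricted to the indices with $(x_i,y_{\sigma_0(i)})\in\mathcal X'\times\mathcal Y'$ reaches an overall gap of at most $\varepsilon$ within $O(N)$ tests, with probability tending to one.*

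*Proof.* Take $\mathcal X'$ from an exhaustion by smooth, connected, relatively compact subdomains, and let $\mathcal Y'$ be a large ball. The normalized restrictions $\mu',\nu'$ satisfy (A1)–(A2) after rescaling, and can be made arbitrarily close to $\mu,\nu$ in $W_2$.

The empirical measures of the selected subclouds converge to $\mu',\nu'$. Conditionally on these subclouds, their initial matching is uniform, so Theorem 2 applies. The frozen pairs contribute arbitrarily little cost, by uniform integrability of the squared norms. Finally, $\min\mathcal C\to\frac12W_2^2(\mu,\nu)$. ∎

### 4.3 Failure of the standard rule

The random start alone does not explain Theorem 2.

**Theorem 3 (Separation).** *For every $d\ge2$ there are $\mu,\nu$ satisfying (A1)–(A2), with $\mathcal X$ nonconvex, and $\varepsilon_0>0$ such that the following holds. Take independent i.i.d. samples, and replace the test in Algorithm 1 by $\Delta_{ij}<0$. Then*
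$$\mathbb P\big(\operatorname{Gap}(\sigma_t)\ge\varepsilon_0\text{ for all }t\ge0\big)\to1\qquad(N\to\infty).$$

The points lie near a circle. The standard rule quickly uses up the exchanges that can alter the mean angular displacement, which then stays at a wrong value. The proof is in Appendix A.4.

## 5 Conclusion

For large samples satisfying (A1)–(A2), a random start and improving pairwise exchanges suffice to approach the optimal quadratic cost. Restricting the algorithm to small improvements keeps it near the entropic path, whereas accepting all improvements can trap it. We leave open the extension to sliced proposals and arbitrary warm starts, the sharp exponents, and whether the standard rule can fail from a random start on a convex domain. The practical choice of $\delta$ has not been tested numerically.

## Appendix A: Complete Proofs

### A.1 Spectral gap for near-neutral exchanges

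We use two published inequalities on a bounded convex domain $\mathcal X$.

- **Poincaré lemma [13].** For every vector field $v$ that is smooth up to the boundary, there is $a\in H^1(\mathcal X)$ with $\|v-\nabla a\|_{L^2}\le C\sum_{i,j}\|\partial_iv_j-\partial_jv_i\|_{L^2}$.
- **Weighted Poincaré inequality [14].** For every positive log-concave weight $\omega$,
$$\inf_{s\in\mathbb R}\int_{\mathcal X}|g-s|^2\omega\,dx\le\frac{\operatorname{diam}(\mathcal X)^2}{\pi^2}\int_{\mathcal X}|\nabla g|^2\omega\,dx .$$

Set
$$\theta=c_1B^{-2},\qquad R=C_1\theta^{-5},\qquad r=c_2R^{-2},$$
with $c_1,c_2$ small and $C_1$ large. The hypothesis of Theorem 1 ensures $\delta\le r$. For $x_0\in\mathcal X$, let $\nu_{x_0}=f_\beta(x_0,\cdot)\nu$, a probability measure. These choices give three properties.

- **(G1)** The $\theta$-neighborhood of any line has $\nu_{x_0}$-mass at most $CB^d\theta^{d-1}\le1/10$.
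- **(G2)** On $(\mathcal X\cap\mathbb B(x_0,Rr))\times\mathcal Y$, the measure $\pi_\beta$ is within constant factors of $dx\otimes\nu_{x_0}$.
- **(G3)** There is a unit vector $n$ such that $x_0+r\xi\in\mathcal X$ for all $\xi$ in $\mathcal H=\{|\xi|<R,\ \langle\xi,n\rangle>1\}$.

The first two follow from Proposition 1. For the third, $x_0$ lies in a ball of a fixed radius $\rho_0$ contained in $\mathcal X$. Let $n$ point toward its center, and take $c_2\le\rho_0$.

**Lemma 1 (Local estimate).** *For each $x_0\in\mathcal X$ there is $\chi\in\mathcal I$ with*
$$\int_{(\mathcal X\cap\mathbb B(x_0,r))\times\mathcal Y}|h-\chi|^2\,d\pi_\beta\lesssim\mathcal E(h).$$

*Proof.* Use coordinates $x=x_0+r\xi$. Let $U$ and $U^*$ be the parts of $\mathcal X$ where $|\xi|<1$ and $|\xi|<R$. Integrals over targets are taken with respect to $\nu_{x_0}$. Put $\hat\delta=\delta/r\le1$ and
$$D_{yy'}(\xi)=h(x,y)-h(x,y'),$$
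$$\epsilon(y,y')^2=\frac1{\hat\delta}\iint_{U^*\times U^*}\mathbf 1\{|\langle\xi-\xi',y-y'\rangle|<\hat\delta\}\,\big(D_{yy'}(\xi)-D_{yy'}(\xi')\big)^2\,d\xi\,d\xi' .$$
The squared difference is $(\square h)^2$. The two signs of the inner product contribute equally, by exchanging $\xi$ and $\xi'$. Thus (G2) gives $\iint\epsilon^2\lesssim\mathcal E(h)$.

Call $(y,y')$ *good* if $\operatorname{dist}(y-y',\mathbb Rn)\ge\theta$. Call $(y,y',y'')$ *good* if its three pairs are good and $y''$ is at distance at least $\theta$ from the line through $y,y'$. By (G1), each $y$ has good partners of mass at least $9/10$. Each good pair extends to a good triple for a set of $y''$ of mass at least $7/10$.

*Step 1: Two targets.* Let $(y,y')$ be good and $v=y-y'$, so that $\theta\le|v|\le2$. There is $n_v\perp v$ with $\langle n_v,n\rangle=1$ and $|n_v|\le2/\theta$. Put $S=120\theta^{-3}$. For $|s|\le S+1$, the hyperplane $\langle\xi,v\rangle=s$ contains a unit $(d-1)$-ball lying in $\mathcal H$. Its center can be taken to be
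$$sv/|v|^2+\big((S+1)/\theta+3\big)n_v .$$

Cover $[-S,S]$ by disjoint intervals of length $\hat\delta$. Their preimages in $U^*$ under $\xi\mapsto\langle\xi,v\rangle$ are slabs of volume at least $c\hat\delta$. On a slab $\Sigma$, the integrated squared deviation of $D=D_{yy'}$ from its mean equals
$$\frac1{2|\Sigma|}\iint_{\Sigma\times\Sigma}\big(D(\xi)-D(\xi')\big)^2\,d\xi\,d\xi' .$$
Summing over the slabs, we obtain a function $\varphi$ of one variable with
$$\int_{U^*\cap\{|\langle\xi,v\rangle|\le S\}}\big|D_{yy'}(\xi)-\varphi(\langle\xi,v\rangle)\big|^2d\xi\le C\epsilon(y,y')^2 .\tag{3}$$

*Step 2: Three targets.* For a good triple, index the pairs $(y,y')$, $(y',y'')$, $(y,y'')$ by $1,2,3$. Then $v_1+v_2=v_3$ and $D_1+D_2=D_3$. Let $\bar\epsilon=\epsilon_1+\epsilon_2+\epsilon_3$.

Put $\xi_*=20\theta^{-2}n_{v_1}$, so that $\langle\xi_*,v_1\rangle=0$. The ball $\mathbb B(\xi_*,18\theta^{-2})$ lies in $\mathcal H$, and on it $|\langle\xi,v_j\rangle|\le S$ for each $j$. Since $\theta^2\le|v_1\wedge v_2|\le4$, the map
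$$\xi\mapsto\big(\langle\xi-\xi_*,v_1\rangle,\ \langle\xi-\xi_*,v_2\rangle\big)$$
has singular values between $\theta^2/3$ and $3$. It therefore sends Lebesgue measure on this ball to a density of at least $c$ on $[-4,4]^2$. After translating the arguments of $\varphi_2$ and $\varphi_3$, (3) shows that
$$\rho(s,t)=\varphi_3(s+t)-\varphi_1(s)-\varphi_2(t)$$
has norm at most $C\bar\epsilon$ in $L^2([-4,4]^2)$.

This is an approximate Pexider equation. Fix a smooth probability density $\zeta$ supported in $(-1,1)$, and let
$$\Phi(s)=\iint\varphi_3(s+t+t')\,\zeta(t)\zeta(t')\,dt\,dt' .$$
Then $\Phi-\varphi_1$ is within $C\bar\epsilon$ of a constant in $L^2(-2,2)$. Since $\int\zeta'=0$, for $|s|\le2$ we also have
$$|\Phi''(s)|=\Big|\iint\rho(s+t',t)\,\zeta'(t)\zeta'(t')\,dt\,dt'\Big|\le C\bar\epsilon .$$
Hence $\varphi_1$ is within $C\bar\epsilon$ of an affine function in $L^2(-2,2)$.

Let $|\cdot|_U$ be the norm of $L^2(U)$ modulo constants. For a good pair, define
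$$\eta(y,y')=\min_\lambda\big|D_{yy'}-\lambda\langle\cdot,y-y'\rangle\big|_U ,$$
and let $\lambda(y,y')=\lambda(y',y)$ be the minimizer. The image of Lebesgue measure on $U$ under $\langle\cdot,v_1\rangle$ is supported in $[-2,2]$ and has density at most $C/\theta$. Together with (3), this gives $\eta_1\lesssim\bar\epsilon$. Integrating over good triples yields
$$\iint_{\rm good}\eta^2\lesssim\mathcal E(h).\tag{4}$$

*Step 3: A common slope.* Since $|U|\ge c$, we have $|\langle\cdot,v\rangle|_U\ge c|v|$ for every $v$. For a good triple, the relation $D_1+D_2=D_3$ therefore gives
$$|(\lambda_1-\lambda_3)v_1+(\lambda_2-\lambda_3)v_2|\le C(\eta_1+\eta_2+\eta_3).$$
Taking the wedge product with $v_2$, we obtain
$$|\lambda(y,y')-\lambda(y,y'')|\lesssim\eta_1+\eta_2+\eta_3.\tag{5}$$

We now use an averaging fact. Suppose that each point of a set has successors in that set of mass at least $7/10$. Any two points then have common successors of mass at least $2/5$. By the triangle inequality, the variance of any Hilbert-valued function on the set is at most $C$ times its integrated squared increment from points to successors.

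Apply this fact three times.

1. For fixed $y$, apply it to $\lambda(y,\cdot)$ on the good partners of $y$. By (4) and (5), there is $\bar\lambda(y)$ with $\iint_{\rm good}|\lambda(y,y')-\bar\lambda(y)|^2\lesssim\mathcal E(h)$.
2. Apply it to $\bar\lambda$ along good pairs. By the symmetry of $\lambda(y,y')$, there is a constant $\lambda$ with $\iint_{\rm good}|\lambda(y,y')-\lambda|^2\lesssim\mathcal E(h)$.
3. Apply it along good pairs to $y\mapsto h(\cdot,y)-\lambda\langle\cdot,y\rangle$, with values in $L^2(U)/\mathbb R$. By (4), this function has variance $\lesssim\mathcal E(h)$.

The last statement approximates $h$ by $a(\xi)+b(y)+\lambda\langle\xi,y\rangle$. Returning to the variable $x$ and using (G2) proves the lemma. ∎

*Proof of Theorem 1.* If $\mathcal X$ is not convex, it suffices to treat $\beta=0$, because $e^{-4B}\le f_\beta\le e^{4B}$. We may thus assume that $\mathcal X$ is convex or that $\beta=0$. Write $\epsilon=\mathcal E(h)^{1/2}$.

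Take a maximal $r/4$-separated set $\{o_m\}$ in $\mathcal X$. It has at most $Cr^{-d}\lesssim1$ points. Put $U_m=\mathcal X\cap\mathbb B(o_m,r)$. Choose a smooth partition of unity $\zeta_m$ on $\mathcal X$, subordinate to the balls $\mathbb B(o_m,r/2)$, with $|\nabla\zeta_m|\le C/r$. Call $m,m'$ neighbors if these smaller balls meet inside $\mathcal X$. The resulting graph is connected, and neighbors satisfy $|U_m\cap U_{m'}|\ge cr^d$.

If $O\subset U_m$ has volume at least $cr^d$, then every $\chi=a+b+\lambda\langle x,y\rangle$ satisfies
$$|\lambda|+\inf_s\|a-s\|_{L^2(O)}+\inf_s\|b-s\|_{L^2(\nu_{o_m})}\lesssim\|\chi\mathbf 1_{O\times\mathcal Y}\|.\tag{6}$$
Indeed, by (G2) we may use the product measure. Centering in both variables leaves $\lambda\langle x-\bar x,y-\bar y\rangle$, whose norm is $\gtrsim|\lambda|$ by (G1). After removing the bilinear term, centering in one variable bounds each remaining term.

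Let $\chi_m=a_m+b_m+\lambda_m\langle x,y\rangle$ be given by Lemma 1 at $o_m$. Apply (6) to $\chi_m-\chi_{m'}$ for neighbors. This gives $|\lambda_m-\lambda_{m'}|\lesssim\epsilon$, and shows that $b_m-b_{m'}$ is within $\lesssim\epsilon$ of a constant in $L^2(\nu_{o_m})$. By following paths in the graph, we may replace all the $\lambda_m$ by one number $\lambda$. With $G(x,y)=\sum_m\zeta_m(x)b_m(y)$, we obtain
$$\Big\|h-\lambda\langle x,y\rangle-\sum_m\zeta_ma_m-G\Big\|\lesssim\epsilon.\tag{7}$$

On $\mathcal X\cap\mathbb B(o_m,r/2)$ we have $\nabla_xG=\sum_{m'}\nabla\zeta_{m'}\,(b_{m'}-b_m)$, and only neighbors of $m$ contribute. Hence $\nabla_xG$ is within $\lesssim\epsilon$ of a function of $x$ alone. The best such function is the conditional mean, so
$$v(x)=\int\nabla_xG\,f_\beta\,d\nu\qquad\text{satisfies}\qquad\|\nabla_xG-v\|\lesssim\epsilon .$$
Since $\int\nabla_xf_\beta\,d\nu=0$,
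$$\partial_iv_j-\partial_jv_i=\int\big[(\partial_jG-v_j)\,\partial_if_\beta-(\partial_iG-v_i)\,\partial_jf_\beta\big]d\nu .$$
By Proposition 1, this has norm at most $4B\|\nabla_xG-v\|\lesssim\epsilon$.

If $\mathcal X$ is convex, the Poincaré lemma gives $a^*(x)$ with $\|\nabla_x(G-a^*)\|\lesssim\epsilon$. For each $y$, apply the weighted Poincaré inequality with weight $f_\beta(\cdot,y)$, and then integrate over $\nu$. This gives $b^*(y)$ with $\|G-a^*-b^*\|\lesssim\epsilon$.

If $\beta=0$, then $v=\nabla a^*$ for $a^*=\int G\,d\nu$. The ordinary Poincaré inequality on the connected domain $\mathcal X$ gives the same conclusion. In both cases, (7) yields $\chi\in\mathcal I$ with $\|h-\chi\|\lesssim\epsilon$.

Replacing $\chi$ by zero if that is closer to $h$, we may assume $\|\chi\|\le2\|h\|$. By (6) and paths in the graph, $|\lambda|\lesssim\|h\|$, and $a$ is within $\lesssim\|h\|$ of a constant. Move this constant into $b$. The bound on $\|b\|$ then follows from the triangle inequality. ∎

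### A.2 Entropy dissipation near the entropic path

In this subsection and the next, $B$ is defined by $\Lambda=\delta^{-\gamma}$. In particular $\log(1/\delta)\lesssim1$. Only finitely many exponents $A$ occur below, and none depends on $\gamma$. We fix $\gamma$ so small that each hidden factor is at most $\delta^{-1/10}$ for $\delta\le\delta_0$. We also ensure $\delta\le\theta r/2$, so that Theorem 1 applies.

Let $|\beta|\le B$. For fixed $z$ and $y'$, the condition $|\Delta(z,z')-t|\le s$ confines $x'$ to a slab of width $2s/|y-y'|$. The function $|y-y'|^{-1}$ is locally integrable because $d\ge2$. Hence
$$\sup_{z,t}\ \pi_\beta\{z':|\Delta(z,z')-t|\le s\}\lesssim s.\tag{8}$$

A tilde denotes evaluation after the exchange $(z,z')\mapsto((x,y'),(x',y))$. Thus $\tilde\Delta=-\Delta$ and $\tilde k=\delta^{-1}\mathbf 1\{0<\Delta<\delta\}$. The form of $f_\beta$ gives
$$\int\tilde Q\,d\Pi=\int Qe^{-\beta\Delta}\,d\Pi\tag{9}$$
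for nonnegative $Q$. The failure of reversibility is measured by the symmetric kernel
$$J=\tilde ke^{-\beta\Delta}-k,\qquad\text{for which}\qquad\int J\,d\Pi=0 .$$

**Lemma 2 (Approximate reversibility).** *We have $|J|\lesssim\delta^{-1}$ and $\sup_z\|J(z,\cdot)\|\lesssim\delta^{-1/2}$. Moreover,*
$$\Big|\int J\,h_1(z)h_2(z')\,d\Pi\Big|\lesssim\delta\,\|h_1\|\,\|h_2\|,\tag{10}$$
$$\sup_z\Big|\int J(z,z')\,\pi_\beta(dz')\Big|\lesssim\delta^{1/4}.\tag{11}$$

*Proof.* The first two bounds follow from the definition and (8). Next, $|J-(\tilde k-k)|\le2B\delta\tilde k$. By (8) and Schur's test, it suffices to prove (10) and (11) for
$$\tilde k-k=g(\Delta),\qquad g(t)=\delta^{-1}\operatorname{sgn}(t)\mathbf 1\{|t|<\delta\}.$$

For (10), let $F_i$ be the Lebesgue density of $h_i\pi_\beta$. Its $L^1$ and $L^2$ norms are $\lesssim\|h_i\|$. Apart from terms depending on $z$ alone or on $z'$ alone, $\Delta$ equals $-\langle x,y'\rangle-\langle y,x'\rangle$. Plancherel's theorem in $\mathbb R^{2d}$ and the $L^1$ bound therefore give
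$$\Big|\iint e^{i\omega\Delta}F_1(z)F_2(z')\,dz\,dz'\Big|\lesssim\min(1,|\omega|^{-d})\,\|h_1\|\,\|h_2\| .$$
The integral is the Fourier transform of the image of $F_1\otimes F_2$ under $\Delta$, and it is integrable in $\omega$. Also $|\hat g(\omega)|\le\min(\delta|\omega|,2)$. Fourier inversion proves (10), since
$$\int\min(\delta|\omega|,2)\min(1,|\omega|^{-d})\,d\omega\le C\delta\log(1/\delta).$$

For (11), fix $z$, and put $s=\delta^{1/2}$ and $v=y-y'$. The region $|v|\le s$ contributes $\lesssim\int_{|v|\le s}|v|^{-1}dv\lesssim s$.

For $|v|>s$, the translation $x'\mapsto x'-\delta v/|v|^2$ has length at most $s$ and maps the slab of $k$ onto that of $\tilde k$. Let $\Gamma$ be the $s$-neighborhood of $\partial\mathcal X$. The translation changes the Lebesgue density of $\pi_\beta$ by $\lesssim s$ outside $\Gamma$, and by $\lesssim1$ on $\Gamma$. The first part contributes $\lesssim s$. Integrating first in $y'$, the second contributes
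$$\lesssim\int_\Gamma\frac{dx'}{|x-x'|}\le C|\Gamma|^{1-1/d}\le Cs^{1/2}=C\delta^{1/4}.\qquad∎$$

**Lemma 3 (Dissipation).** *Let $\pi=u\pi_\beta$ be a coupling of $\mu,\nu$ with $\operatorname{Cor}(\pi)=e(\beta)$ and $|\log u|\le C\Lambda$. If $V=H(\pi|\pi_\beta)$ lies in $[\delta^{3/2},2\delta^{3/2}]$, then*
$$-\int k\,\square\log u\;d(\pi\otimes\pi)\gtrsim\delta^{3/2}.$$

*Proof.* Put $w=\sqrt u-1$. Relative entropy dominates the squared Hellinger distance, so $\|w\|^2\le V\le2\delta^{3/2}$.

*Step 1: A lower bound on $\mathcal E(w)$.* Apply Theorem 1 to $w$. We get $\chi=a+b+\lambda\langle x,y\rangle$ with $\|a\|+\|b\|+|\lambda|\lesssim\delta^{3/4}$. Define
$$G_0=(1+a)(1+b)e^{\lambda\langle x,y\rangle},\qquad G=\max(|1+a|,\delta)\max(|1+b|,\delta)\,e^{\lambda\langle x,y\rangle}.$$
Since $f_\beta\lesssim1$, we have $\|ab\|\lesssim\|a\|\|b\|$. Therefore $\|G_0-1-\chi\|\lesssim\delta^{3/2}$ and $\|G-|G_0|\|\le C\delta$. As $\sqrt u\ge0$, it follows that
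$$\|\sqrt u-G\|^2\lesssim\mathcal E(w)+\delta^2 .$$

The function $\log G$ belongs to $\mathcal I$, so it has the same integral under $\pi$ and $\pi_\beta$. Hence
$$\int\Big(u\log\frac u{G^2}-u+G^2\Big)d\pi_\beta=V+\int\big(G^2-1-\log G^2\big)\,d\pi_\beta\ge V .$$
Now use the inequality $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ with $t=u/G^2$, for which $\log_+t\lesssim1$. It gives $V\lesssim\|\sqrt u-G\|^2\lesssim\mathcal E(w)+\delta^2$. Since $V\ge\delta^{3/2}$,
$$\mathcal E(w)\gtrsim\delta^{3/2}.\tag{12}$$

*Step 2: The entropy balance.* Let $Q=u(z)u(z')$. From $\log t\le t-1$,
$$Q\log(\tilde Q/Q)\le\tilde Q-Q-\big(\tilde Q^{1/2}-Q^{1/2}\big)^2 .$$
Multiplying by $k$ and using (9), we obtain
$$\int k\,\square\log u\;d(\pi\otimes\pi)\le\int JQ\,d\Pi-\int k\big(\tilde Q^{1/2}-Q^{1/2}\big)^2d\Pi.\tag{13}$$

With $P=w(z)w(z')$, we have $\tilde Q^{1/2}-Q^{1/2}=\square w+\tilde P-P$. By (9),
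$$\int k(P^2+\tilde P^2)\,d\Pi\lesssim\delta^{-1}\|w\|^4\lesssim\delta^2 .$$
By (12), the last integral in (13) is therefore $\gtrsim\delta^{3/2}$.

Finally, expand both factors of $Q$ using $u=1+2w+w^2$. Lemma 2 bounds the resulting terms of $\int JQ\,d\Pi$ as follows, up to hidden factors.

| Factors | Bound |
|---|---|
| $(1,1)$ | $0$ |
| $(1,w)$ and $(w,w)$ | $\delta\lVert w\rVert$ |
| $(1,w^2)$ | $\delta^{1/4}\lVert w\rVert^2$ |
| $(w,w^2)$ | $\delta^{-1/2}\lVert w\rVert^3$ |
| $(w^2,w^2)$ | $\delta^{-1}\lVert w\rVert^4$ |

Each term is $\lesssim\delta^{7/4}$ and is absorbed by the last integral in (13). ∎

### A.3 Global convergence of Reluctant SWAP

*Proof of Theorem 2.*

*Step 1: Smoothing the matching.* Put $\ell=\delta^6$ and $M=\ell^{-d-1}$. Partition space into cubes of side $\ell$. Merge all cubes of $\mu$-mass less than $1/M$ with one cube of mass at least $1/M$. Every resulting cell $K$ has $\mu(K)\ge1/M$, and the merged cell has mass at most $C\ell$.

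A $W_1$-optimal coupling gives a decomposition $\mu=N^{-1}\sum_i\mu^{(i)}$, where $\mu^{(i)}$ is the probability measure coupled to $x_i$. Define
$$p_i=\ell+(1-\ell)\sum_K\frac{\mu^{(i)}(K)}{\mu(K)}\mathbf 1_K .$$
These are probability densities with respect to $\mu$, and
$$\frac1N\sum_ip_i=1,\qquad \ell\le p_i\le M,\qquad \frac1N\sum_i\int|x-x_i|\,p_i\,d\mu\le C\ell .$$
Construct $q_j$ from $\nu$ and $Y$ in the same way, and set
$$F_\sigma(x,y)=\frac1N\sum_ip_i(x)q_{\sigma(i)}(y),\qquad \bar\pi_\sigma=F_\sigma\,\mu\otimes\nu .$$
Then $\bar\pi_\sigma$ is a coupling of $\mu,\nu$, and
$$\ell\le F_\sigma\le M^2,\qquad W_1(\bar\pi_\sigma,\hat\pi_\sigma)\le C\delta^6.\tag{14}$$
In particular, $|\log(F_\sigma/f_\beta)|\le C\Lambda$ for $|\beta|\le B$. The hypothesis $N\ge\delta^{-23d}$ gives $4M^2/(\ell N)\le\delta^3$.

Our Lyapunov function is
$$V(\sigma)=\inf_{|\beta|\le B}H(\bar\pi_\sigma|\pi_\beta).$$
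If $\operatorname{Cor}(\bar\pi_\sigma)=e(\beta)$ with $|\beta|\le B$, then (1) shows that the infimum is attained at $\beta$. We call $\sigma$ *regular* if such a $\beta$ exists and $V(\sigma)\le2\delta^{3/2}$.

*Step 2: One exchange.* Let $\sigma^+$ result from exchanging the targets of $i$ and $j$. Then
$$F_{\sigma^+}-F_\sigma=N^{-1}(p_i-p_j)\otimes(q_{\sigma(j)}-q_{\sigma(i)}).$$
Draw $Z\sim p_i\mu\otimes q_{\sigma(i)}\nu$ and $Z'\sim p_j\mu\otimes q_{\sigma(j)}\nu$ independently. For $|\beta|\le B$ and $u=F_\sigma/f_\beta$,
$$\begin{aligned}H(\bar\pi_{\sigma^+}|\pi_\beta)-H(\bar\pi_\sigma|\pi_\beta)&\le\int\Big[(F_{\sigma^+}-F_\sigma)\log u+\frac{(F_{\sigma^+}-F_\sigma)^2}{F_\sigma}\Big]d\mu\,d\nu\\&\le\frac1N\Big(\mathbb E\big[\square\log u(Z,Z')\,\big|\,i,j\big]+\delta^3\Big).\end{aligned}\tag{15}$$
Applying this in both directions gives
$$|V(\sigma^+)-V(\sigma)|\lesssim1/N.\tag{16}$$

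Now let $\sigma$ be regular, with its associated $\beta$, and put $w=\sqrt u-1$. When $i,j$ are independent and uniform, $(Z,Z')$ has law $\bar\pi_\sigma\otimes\bar\pi_\sigma$. Moreover $\mathbb E|\Delta(Z,Z')-\Delta_{ij}|\le C\delta^6$, so
$$\mathbb P\big(|\Delta(Z,Z')-\Delta_{ij}|>\delta^3\big)\le C\delta^3.\tag{17}$$
By (8) and $u\le2+2w^2$, the probability that $\Delta(Z,Z')$ is within $\delta^3$ of $0$ or $-\delta$ is $\lesssim\delta^3+\|w\|^4\lesssim\delta^3$. The acceptance event therefore differs from $\{-\delta<\Delta(Z,Z')<0\}$ with probability $\lesssim\delta^3$. Averaging (15) over the proposals gives
$$N\,\mathbb E\big[V(\sigma_{t+1})-V(\sigma_t)\mid\sigma_t=\sigma\big]\le\delta\int k\,\square\log u\;d(\bar\pi_\sigma\otimes\bar\pi_\sigma)+C\Lambda^A\delta^3 .$$
By Lemma 3, **this drift is nonpositive whenever $\sigma$ is regular and $V(\sigma)\ge\delta^{3/2}$.**

*Step 3: Progress.* Let $\mathcal G=\{-2\delta/3<\Delta<-\delta/3\}$. We claim that $\Pi(\mathcal G)\gtrsim\delta$. Choose a ball $\mathbb B(x_0,2r)\subset\mathcal X$. For $x\in\mathbb B(x_0,r)$ and $|y-y'|\ge\theta$, the points $x'\in\mathbb B(x,r)$ with $(z,z')\in\mathcal G$ have volume at least $c\delta r^{d-1}$. The claim follows from (G1) and (G2).

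For regular $\sigma$, the triangle inequality in $L^2(\Pi)$ gives
$$\sqrt{(\bar\pi_\sigma\otimes\bar\pi_\sigma)(\mathcal G)}\ge\sqrt{\Pi(\mathcal G)}-2\|w\|\gtrsim\delta^{1/2}.$$
By (17), a step from a regular state therefore lowers $N\mathcal C$ by at least $\delta/4$ with probability at least $\delta^{3/2}$.

*Step 4: The trajectory.* For a uniform permutation, the statistic $N^{-1}\sum_ia_ib_{\sigma_0(i)}$ has variance $\operatorname{Var}(a)\operatorname{Var}(b)/(N-1)$, where the variances on the right are empirical. Thus
$$\mathbb EH(\bar\pi_{\sigma_0}|\pi_0)\le\mathbb E\int(F_{\sigma_0}-1)^2\,d\mu\,d\nu\le\frac{M^2}{N-1}\le\delta^3 .$$
With probability at least $1-\delta^{3/2}$, we have $H(\bar\pi_{\sigma_0}|\pi_0)\le\delta^{3/2}$. Condition on such a start. The quantity $\operatorname{Cor}(\hat\pi_{\sigma_t})$ never decreases. By Pinsker's inequality and (14), for all $t$,
$$\operatorname{Cor}(\bar\pi_{\sigma_t})\ge e(0)-C\delta^{3/4}\ge e(-1).$$

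Let $t_B$ be the first time that $\operatorname{Cor}(\bar\pi_{\sigma_t})\ge e(B)$. Let $t_V$ be the first time that $V(\sigma_t)>2\delta^{3/2}$. All states before $\min(t_B,t_V)$ are regular.

Suppose that $t_V\le\min(t_B,T)$. By (16), $V$ must then rise by at least $\delta^{3/2}/2$ during a run of steps that all start in regular states with $V\ge\delta^{3/2}$. Started at a fixed time and stopped on leaving these states, $V$ is a supermartingale with increments $\lesssim1/N$. Azuma's inequality and a union bound over the starting time give
$$\mathbb P\big(t_V\le\min(t_B,T)\big)\le T\exp\Big(-\frac{c\,\delta^3N^2}{\Lambda^AT}\Big)\le Te^{-N\delta^7}.$$

Since $0\le\mathcal C\le2$, at most $8N/\delta$ steps can lower $N\mathcal C$ by $\delta/4$ or more. On the other hand, $T\delta^{3/2}\ge N\delta^{-3/2}$. Step 3 and comparison with a binomial variable give
$$\mathbb P\big(\min(t_B,t_V)>T\big)\le e^{-N}.$$
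Altogether, with probability at least $1-\delta$, the start is as above, $t_B\le T$ and $t_B<t_V$.

*Step 5: Conclusions.* By (14) and Proposition 1, every $\sigma\in S_N$ satisfies
$$\operatorname{Cor}(\hat\pi_\sigma)\le e(B)+C(\log B)/B+C\delta^6 .$$
From time $t_B$ on, the iterates satisfy $\operatorname{Cor}(\hat\pi_{\sigma_t})\ge e(B)-C\delta^6$. The sum $\mathcal C(\sigma)+\operatorname{Cor}(\hat\pi_\sigma)$ does not depend on $\sigma$, so
$$\operatorname{Gap}(\sigma_T)\le C(\log B)/B .$$
Substituting $B=\delta^{-\gamma/d}$ or $B=\gamma\log(1/\delta)$ gives the stated bounds.

Finally, fix $\beta\in[0,B]$. If $\operatorname{Cor}(\bar\pi_{\sigma_0})\ge e(\beta)$, then (1) gives
$$H(\bar\pi_{\sigma_0}|\pi_\beta)\le H(\bar\pi_{\sigma_0}|\pi_0)\le\delta^{3/2}.$$
Otherwise, let $t$ be the time just before $\operatorname{Cor}(\bar\pi_{\sigma_t})$ first reaches $e(\beta)$. The state $\sigma_t$ is regular, and its correlation is within $4/N$ of $e(\beta)$. By (1) and (2),
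$$H(\bar\pi_{\sigma_t}|\pi_\beta)\le2\delta^{3/2}+8B/N .$$
In both cases, Pinsker's inequality and (14) give the $W_1$ bound. ∎

### A.4 A trap for the standard rule

*Proof of Theorem 3.* We describe the instance at unit scale. Shrinking it into the unit ball does not affect the standard rule. Angles are measured in degrees. We choose a small absolute constant $\varepsilon$, then an angle $0<\kappa\ll\varepsilon$, and then a sufficiently small $\eta\ll\kappa$.

Let $\mathcal X$ be the $\eta$-neighborhood of the unit circle in the first coordinate plane. Place three source balls of radius $\eta$ at angles $0^\circ,120^\circ,240^\circ$. Place three target balls at these angles plus $60^\circ+\kappa$. Each marginal puts mass $(1-\eta)/3$ in a smooth bump inside each of its three balls, and mass $\eta$ uniformly on $\mathcal X$. Then (A1)–(A2) hold after rescaling. With probability tending to one, each ball contains $(1/3+O(\eta))N$ points of its own cloud.

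For a matched pair, let $\omega\in(-180^\circ,180^\circ]$ be the angle from source to target. A pair joining a source ball to a target ball has type $+$, $-$ or $\circ$, according as $\omega$ is near $60^\circ$, $-60^\circ$ or $\pm180^\circ$. Let $P_+,P_-,P_\circ$ be the fractions of these types. Their sum is $1-O(\eta)$, and some matching has $P_-=1-O(\eta)$. Consequently,
$$\operatorname{Gap}=\sqrt3\,(\sin\kappa)\,P_++\big(\tfrac32+O(\kappa)\big)P_\circ+O(\eta).\tag{18}$$
It suffices to show that $P_+$ stays above $0.01$ from some time on, since the gap is nonincreasing.

*Step 1: The initial phase.* An exchange between typed pairs that share a ball leaves the three fractions unchanged. For typed pairs that share no ball, the accepted exchanges are exactly
$$(\circ,\circ)\to(+,-),\qquad(\circ,+)\to(-,-),\qquad(\circ,-)\to(+,+).$$
Each typed pair shares no ball with at least $N/4$ other typed pairs. A proposal involves an untyped pair with probability $O(\eta)$. Conditionally on the past, the one-step increments thus satisfy
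$$N\,\mathbb E[dP_\circ]\le-\tfrac14P_\circ+O(\eta),\qquad N\,\mathbb E[dP_\pm]\ge-2P_\circ P_\pm-O(\eta).$$

Initially, each fraction is $1/3+O(\eta)$ with probability tending to one. Fix $s$. The increments are $O(1/N)$, so the martingale errors over $sN$ steps tend uniformly to zero in probability. Gronwall's inequality gives, for $t\le sN$,
$$P_\circ(t)\le\tfrac13e^{-t/(4N)}+O_s(\eta)+o(1),\qquad P_\pm(t)\ge\tfrac13e^{-8/3}-O_s(\eta)-o(1).$$
Choose an integer $s$ large in terms of $\varepsilon$, before choosing $\eta$. By (18), with probability tending to one, at time $t_0=sN$ we have
$$P_\pm\ge0.02,\qquad\operatorname{Gap}\le\varepsilon .$$
By descent and (18), $P_\circ=O(\varepsilon)$ at all later times.

*Step 2: The mean angle.* Let $W$ be the mean of $\omega$ over all matched pairs. After time $t_0$,
$$W=60^\circ(P_+-P_-)+O(\varepsilon),\qquad P_++P_-=1-O(\varepsilon).$$
As long as $|W-W(t_0)|\le1^\circ$, we therefore have $P_\pm\ge0.01$.

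Each of the six balls meets $N/3+O(\varepsilon N)$ pairs of types $\pm$. It follows that the three source balls have equally many pairs of type $+$ up to $O(\varepsilon N)$, and likewise for type $-$. In this regime, each source ball thus has at least $N/400$ pairs of each of these two types.

Consider two pairs with displacements $\omega,\omega'$, where the second source angle exceeds the first by $\alpha$. Then
$$\Delta=4\sin\frac\alpha2\,\sin\frac{\alpha+\omega'-\omega}2\,\cos\frac{\omega+\omega'}2+O(\eta).\tag{19}$$
Call a pair *long* if $|\omega|>80^\circ$. We need two consequences of (19).

**(a) An accepted exchange that changes $W$ involves a long pair.** Suppose that $|\omega|,|\omega'|\le80^\circ$, and order the pairs so that $0\le\alpha\le180^\circ$. The new displacements are $\omega'+\alpha$ and $\omega-\alpha$, modulo $360^\circ$. The sum can change only if $\omega'+\alpha\ge180^\circ$ or $\alpha-\omega\ge180^\circ$. In either case, $\alpha\ge100^\circ$ and $\alpha+\omega'-\omega\in[100^\circ,340^\circ]$. Then
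$$\Delta\ge4\sin50^\circ\sin10^\circ\cos80^\circ-O(\eta)>0,$$
so the exchange is rejected.

**(b) In the regime above, each long pair has at least $N/400$ partners with $\Delta\le-0.01$.** Suppose that $\omega>80^\circ$. Choose a source ball whose center has $\alpha\in[10^\circ,130^\circ]$, and take its pairs of type $-$. Up to errors $O(\varepsilon)$, we have $\alpha+\omega'-\omega\in[-230^\circ,-10^\circ]$ and $(\omega+\omega')/2\in[10^\circ,60^\circ]$. Hence
$$\Delta\le-2\sin^25^\circ+O(\varepsilon)\le-0.01 .$$
For $\omega<-80^\circ$, use the reflected argument with pairs of type $+$.

*Step 3: The mean angle stays trapped.* Stop the process when $|W-W(t_0)|$ first exceeds $1^\circ$. Let $m$ be the current fraction of long pairs. By (a), a step changes $W$ with probability at most $2m$. By (b), it gains at least $0.01$ with probability at least $m/400$. Conditionally on the past and on at least one of these events occurring, the large gain has probability at least $1/801$.

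One exchange changes $NW$ by at most $720^\circ$, so stopping requires at least $N/720$ such steps. By comparison with a binomial variable, stopping then entails at least $c_0N$ large gains, except with probability $e^{-cN}$. Here $c_0>0$ is absolute. But $\operatorname{Gap}(\sigma_{t_0})\le\varepsilon$ allows at most $100\varepsilon N$ large gains in the entire future.

For $\varepsilon<c_0/100$, the process therefore never stops, with probability tending to one. Then $P_+\ge0.01$ for all $t\ge t_0$, and (18) proves the theorem with $\varepsilon_0=0.01\sin\kappa$ at unit scale. ∎

## References

[1] X. Jiang, Z. Liu, L. Qiu, and S. Yu, "SWAP: A scalable, warm-startable, anytime permutation solver for optimal transport," arXiv:2609.28035, 2026.

[2] G. Puccetti, "An algorithm to approximate the optimal expected inner product of two vectors with given marginals," *J. Math. Anal. Appl.*, vol. 451, 2017.

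[3] M. Sadr and H. Gorji, "Collision-based optimal transport: Boltzmann dynamics and matrix-free coupling," arXiv:2412.16385.

[4] E. Bernton, P. E. Jacob, M. Gerber, and C. P. Robert, "Approximate Bayesian computation with the Wasserstein distance," *J. R. Stat. Soc. B*, vol. 81, 2019.

[5] G. Parisi, "On the statistical properties of the large time zero temperature dynamics of the SK model," *Fractals*, vol. 11, 2003.

[6] L. Bussolari, P. Contucci, M. Degli Esposti, and C. Giardinà, "Energy-decreasing dynamics in mean-field spin models," *J. Phys. A*, vol. 36, 2003.

[7] V. Erba, F. Behrens, F. Krzakala, and L. Zdeborová, "Quenches in the Sherrington–Kirkpatrick model," arXiv:2405.04267, 2024.

[8] G. Liu and D. Kunisky, "Empirical universality and non-universality of local dynamics in the Sherrington–Kirkpatrick model," arXiv:2511.17428, 2025.

[9] S. Mischler and C. Mouhot, "Stability, convergence to self-similarity and elastic limit for the Boltzmann equation for inelastic hard spheres," *Commun. Math. Phys.*, vol. 288, 2009.

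[10] G. Conforti, D. Lacker, and S. Pal, "Projected Langevin dynamics and a gradient flow for entropic optimal transport," arXiv:2309.08598, 2023.

[11] M. Nutz, *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University, 2021.

[12] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probab. Theory Relat. Fields*, vol. 162, 2015.

[13] T. Iwaniec and A. Lutoborski, "Integral estimates for null Lagrangians," *Arch. Ration. Mech. Anal.*, vol. 125, 1993.

[14] V. Ferone, C. Nitsch, and C. Trombetti, "A remark on optimal weighted Poincaré inequalities for convex domains," *Rend. Lincei Mat. Appl.*, vol. 23, 2012.
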